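# Sharp facet conditions for existence of the maximum likelihood estimator in the β-model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the expected degree sequence must lie from the facets of the polytope of degree sequences to guarantee that the maximum likelihood estimator (MLE) of the β-model exists. The graph has $n$ nodes, is fully observed, and has independent edges with arbitrary probabilities. Rinaldo, Petrović and Fienberg require a slack of order $k\sqrt{n\log n}$ in each facet inequality involving $k$ nodes. We show that $(2+\varepsilon)\sqrt{k\log\log n}$ suffices with high probability, provided that the expected degrees stay $\log n+\omega(1)$ away from $0$ and $n-1$. We also construct β-models with slack $(2-\varepsilon)\sqrt{k\log\log n}$ whose MLE exists with probability tending to zero. When all facets have slack at least $\tau\sqrt n$, the smallest possible probability of existence converges to $\min_{h\in\mathbb N}(1-e^{-h\tau^2})^h$. Both results extend to repeated observations of the edges.

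*Key words and phrases.* β-model, polytope of degree sequences, maximum likelihood estimator, misspecification, sharp threshold.

## 1. Introduction

The β-model is the exponential family of random graphs whose sufficient statistic is the degree sequence. It is an undirected relative of the $p_1$ model of Holland and Leinhardt (1981). Because it has one parameter for each node, its likelihood may have no maximizer even when the network is very large.

Chatterjee, Diaconis and Sly (2011) proved existence and consistency of the MLE for bounded parameters, and Yan and Xu (2013) allowed the parameters to grow slowly. Rinaldo, Petrović and Fienberg (2013), henceforth RPF, took a geometric view. They showed that the MLE exists exactly when the observed degree sequence is interior to the polytope of degree sequences $P_n$. They deduced that it exists with high probability if the *expected* degree sequence satisfies each facet inequality on $k$ nodes with slack of order $k\sqrt{n\log n}$. Vojnović and Wang (2026) extended this condition to unequal numbers of observations per edge. They also obtained conditions of optimal order in terms of a common lower bound on the edge and nonedge probabilities. For the Bradley–Terry model, Bong and Rinaldo (2022) gave a condition based on the Fisher information.

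The condition of RPF involves nothing but the expected degrees, and its proof uses nothing but independence of the edges. It therefore remains valid when the fitted model is wrong. In this article we ask for the weakest conditions with these two features. For a fully observed graph with independent edges, our results are as follows.

- Suppose that the expected degrees are $\log n+\omega(1)$ away from $0$ and $n-1$. A slack of $A\sqrt{k\log\log n}$ guarantees existence with high probability if $A>2$. If $A<2$, the MLE can fail to exist with high probability, even under a β-model.
- If the same slack is required of all facets, the threshold has order $\sqrt n$. We find the limit of the worst-case probability of existence throughout the critical window. The limit is the same for β-models as for all models with independent edges.
- Keeping the linear form of the conditions of RPF, we characterize the coefficients, within a stated range, that guarantee existence. Under their condition on the degrees, the factor $\sqrt{n\log n}$ can be replaced by any sequence of larger order than $(n\log n)^{-1/4}$, and by no constant multiple of $(n\log n)^{-1/4}$.

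Section 2 sets up the problem, and Section 3 states the thresholds. Section 4 constructs the least favorable models. Section 5 gives the finite sample bound behind the positive results. Section 6 discusses extensions and limitations, and Section 7 contains the proofs.

## 2. The model and the polytope of degree sequences

Let $V=\{1,\dots,n\}$, with $n\ge4$. Each dyad $\{i,j\}$ undergoes $N\geq 1$ Bernoulli trials with success probability $p_{ij}\in[0,1]$, and all trials are independent. We write $q_{ij}=1-p_{ij}$, and $x_{ij}=x_{ji}$ for the number of successes. The normalized degrees and their means are
$$
\tilde d_i=\frac1N\sum_{j\ne i}x_{ij},\qquad \bar d_i=\sum_{j\ne i}p_{ij}.
$$
The array $p$ is a *β-model* if $p_{ij}=\sigma(\beta_i+\beta_j)$ for some $\beta\in\mathbb R^n$, where $\sigma(u)=e^u/(1+e^u)$. Whether or not $p$ has this form, $\mathcal E$ denotes the event that the β-model likelihood attains its supremum on $\mathbb R^n$.

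The polytope $P_n$ is the convex hull of the degree sequences of simple graphs on $V$. A *cut* is an ordered pair $(S,T)$ of disjoint subsets of $V$, not both empty, and its *size* is $|S\cup T|$. Put
$$
g(S,T,y,n)=|S|(n-1-|T|)-\sum_{i\in S}y_i+\sum_{i\in T}y_i .
$$
Let $\mathcal P$ be the set of cuts with $S$ and $T$ both nonempty and with size in $\{2,\dots,n-3\}\cup\{n\}$.

**Theorem 2.1** [RPF, Theorem 3.1; Mahadev and Peled (1995), Theorem 3.3.17]. *The MLE exists if and only if $\tilde d\in\operatorname{int}(P_n)$. The facets of $P_n$ are given by $0\le y_i\le n-1$ for $i\in V$ and by $g(S,T,y,n)\ge0$ for $(S,T)\in\mathcal P$.*

We measure the slack of $\bar d$ by
$$
\gamma(S,T)=N\,g(S,T,\bar d,n),\qquad \Delta=N\min_i\min\{\bar d_i,\,n-1-\bar d_i\}.
$$
Expanding the degrees gives
$$
\gamma(S,T)=N\sum_{i\in S}\ \sum_{j\notin T\cup\{i\}}q_{ij}+N\sum_{i\in T}\ \sum_{j\notin S\cup\{i\}}p_{ij}. \tag{1}
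$$
Call a cut *tight* if, for distinct $i$ and $j$, we have $x_{ij}=N$ whenever $i\in S$ and $j\notin T$, and $x_{ij}=0$ whenever $i\in T$ and $j\notin S$. The same expansion shows that $g(S,T,\cdot,n)\ge0$ on $P_n$, and that it vanishes at $\tilde d$ exactly when $(S,T)$ is tight. Hence *the MLE exists if and only if no cut is tight*.

Throughout, we label the nodes so that $\bar d_1\ge\dots\ge\bar d_n$. We write $S_s$ for the first $s$ nodes and $T_t$ for the last $t$.

**Lemma 2.2.** *Let $(S,T)$ be a cut with $|S|=s$ and $|T|=t$.*

(a) *$\gamma(S,T)\ge(s+t)\Delta-Nst$.*

(b) *$\gamma(S,T)\ge\gamma(S_s,T_t)$.*

(c) *If $s,t\ge1$ and $(S,T)\notin\mathcal P$, then $\gamma(S,T)$ is the average of the slacks of two cuts in $\mathcal P$ of size $n$.*

## 3. Existence of the MLE: sharp thresholds

In the first two theorems $N=N(n)\ge1$ is arbitrary. The array $p$ may depend on $n$.

**Theorem 3.1.** *For a constant $A>0$, consider the condition*
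$$
\gamma(S,T)\ge A\sqrt{|S\cup T|\log\log n}\qquad\text{for all }(S,T)\in\mathcal P. \tag{2}
$$

(a) *If $A>2$, condition (2) holds for all large $n$, and $\Delta-\log n\to\infty$, then $\mathbb P(\mathcal E)\to1$.*

(b) *If $A<2$, there is a sequence of β-models with $\mathbb P(\mathcal E)\to0$ that, for all large $n$, satisfy (2) and $\min_i\min\{\bar d_i,n-1-\bar d_i\}\ge n^{9/10}$.*

Next we treat all facets alike. Define
$$
\lambda(p)=\min\Big\{\Delta,\ \min_{(S,T)\in\mathcal P}\gamma(S,T)\Big\},\qquad
\Psi(z)=\min_{h\in\{1,2,\dots\}}(1-e^{-hz})^h\quad(z>0).
$$

**Theorem 3.2.** *For every $\tau>0$,*
$$
\lim_{n\to\infty}\ \inf\big\{\mathbb P_p(\mathcal E):\lambda(p)\ge\tau\sqrt n\big\}=\Psi(\tau^2).
$$
*The same limit holds when the infimum is restricted to β-models.*

The function $\Psi$ takes values in $(0,1)$. By Bernoulli's inequality it equals $1-e^{-z}$ for $z\ge\log2$. Thus a common lower bound on the slacks guarantees existence with high probability precisely when it is of larger order than $\sqrt n$. For small $z$ the minimizing $h$ exceeds one, and our least favorable model then has several independent ways to fail.

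The third theorem keeps the form of the conditions in Theorem 5.1 of RPF.

**Theorem 3.3.** *Let $N=1$, $0\le B_n\le1$, $0\le C_n\le n/2$ and $0\le D_n\le n/10$. Consider the arrays $p$ such that*

(i) *$\min_i\min\{\bar d_i,n-1-\bar d_i\}\ge D_n$;*

(ii) *$g(S,T,\bar d,n)\ge B_n|S\cup T|+C_n$ for all $(S,T)\in\mathcal P$.*

*The infimum of $\mathbb P_p(\mathcal E)$ over these arrays tends to one if and only if*
$$
D_n-\log n\to\infty\qquad\text{and}\qquad B_n^2D_n+B_nC_n+\frac{C_n^2}{n}\to\infty. \tag{3}
$$
*The same equivalence holds when the infimum is restricted to β-models.*

### Comparison with previous work

In our units, Theorem 5.1 of RPF requires $\Delta$ to be at least of order $\sqrt{Nn\log n}$, and $\gamma(S,T)$ to be at least of order $|S\cup T|\sqrt{Nn\log n}$. With equal replication, Theorem 3.1 of Vojnović and Wang (2026) has the same orders. For $N=1$ and facets of size $n$, condition (2) lowers the requirement from $n^{3/2}\sqrt{\log n}$ to $(2+\varepsilon)\sqrt{n\log\log n}$. If we keep $D_n$ of order $\sqrt{n\log n}$ and take $C_n$ bounded, then (3) reads $B_n(n\log n)^{1/4}\to\infty$.

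When all $p_{ij}$ lie in $[\epsilon,1-\epsilon]$, Vojnović and Wang (2026, Theorem 3.8) show that it suffices for $N\epsilon n$ to exceed a constant multiple of $\log n$. As they observe, in that case $\Delta\ge N\epsilon(n-1)$ and $\gamma(S,T)\ge N\epsilon(n-1)|S\cup T|/4$. Theorem 3.1(a) therefore applies once $N\epsilon(n-1)-\log n\to\infty$. In general our conditions place no bound on individual probabilities. On the other hand, both earlier articles give explicit error probabilities, and the second also covers hypergraphs and incomplete designs.

There are two natural guesses for the threshold. A union bound over the $2^k\binom nk$ cuts of size $k$ suggests a slack at least linear in $k$. The connectivity of an undirected random graph suggests $\log n$, since there an expected minimum cut of that order is enough [Karger (1999)]. The next section explains why the answer lies between the two.

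## 4. Least favorable β-models

Fix a set $S$, and consider $m$ nodes that are each very likely to be adjacent to all of $S$ and to nothing else. Suppose that each misses an edge to $S$ with probability about $\varepsilon$, and has an edge outside $S$ with probability about $\varepsilon$. However we choose $T$, these nodes contribute about $m\varepsilon$ to the slack.

But $T$ may be chosen after seeing the data. A node with only the first defect can be put in $T$, and a node with only the second can be left out. Only a node with both defects prevents tightness, and about $m\varepsilon^2$ such nodes are expected. A slack of order $\sqrt m$ is therefore compatible with nonexistence. The underlying obstruction is the analogue of an ill-conditioned data matrix in the Rasch model [Fischer (1981)].

We now realize $h$ copies of this mechanism in a single β-model. Take positive integers $h,w,w',m_1,\dots,m_h$, with $w'\ge2$, and set
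$$
k_\ell=2w+\sum_{j<\ell}(m_j+1),\qquad n=k_h+m_h+w'.
$$
Take nondecreasing affine functions $\varphi_1,\dots,\varphi_h$ such that
$$
\varepsilon_\ell=\frac{\varphi_\ell(k_\ell)}{m_\ell},\qquad \delta_\ell=\frac{\varphi_\ell(k_\ell+m_\ell)}{m_\ell}
$$
satisfy $0<\varepsilon_\ell\le\delta_\ell\le1/4$. Partition the nodes as follows.

| Class | Number of nodes | Parameter |
|---|---|---|
| $H_0$ | $w$ | $y_0$ |
| $H_\ell$, $1\le\ell<h$ | $1$ | $y_\ell$ |
| $H_h$ | $w'$ | $y_h=0$ |
| $M_\ell$, $1\le\ell\le h$ | $m_\ell$ | $-z_\ell$ |
| $L$ | $w$ | $-y_0$ |

The parameters are determined, for $\ell=h,\dots,1$ in turn, by
$$
N|H_\ell|\,\sigma(y_\ell-z_\ell)=\delta_\ell,\qquad N|H_{\ell-1}|\,\sigma(z_\ell-y_{\ell-1})=\varepsilon_\ell. \tag{4}
$$
In particular, $0=y_h<z_h<y_{h-1}<\dots<z_1<y_0$.

**Proposition 4.1.** *In this model $\min_i\min\{\bar d_i,n-1-\bar d_i\}\ge w/2$, and every cut of size $k$ satisfies*
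$$
\gamma(S,T)\ge\min\Big\{\varphi_1(k),\dots,\varphi_h(k),\ \frac{w+k}6,\ \frac{w'-2}2\Big\}. \tag{5}
$$
*Moreover, with $\xi=\max_\ell\varepsilon_\ell\delta_\ell$ and $\Lambda=\sum_\ell m_\ell\delta_\ell$,*
$$
\mathbb P(\mathcal E)\le\prod_{\ell=1}^h\big\{1-(1-\varepsilon_\ell\delta_\ell)^{m_\ell}\big\}+O\big(\xi(1+\Lambda)+(\Lambda/w')^2\big), \tag{6}
$$
*where the implied constant is absolute.*

For Theorem 3.2 we take the $\varphi_\ell$ constant and the blocks $M_\ell$ of equal size. For Theorem 3.1 the $\varphi_\ell$ are tangents to the square root in (2), and the blocks grow geometrically. There is then room for order $\log n$ blocks, which accounts for the iterated logarithm.

## 5. Existence of the MLE: a finite sample bound

The next result shows that, for any independent edges, the main contribution to the bound comes from blocks like those of Section 4. For a function $f$ on $\{1,\dots,n\}$ and an interval $I=[k,k+m]\subset[1,n]$, with integers $k,m\ge1$, define
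$$
\nu(I)=\max\Big\{\frac{f(k)^2}{m},\ \min_{x\in I\cap\mathbb Z}\frac{f(x)^2}{4x}\Big\}.
$$

**Theorem 5.1.** *For each $\eta\in(0,1/4)$ there is a constant $K_\eta$ with the following property. Let $f$ be nondecreasing with $f(k)\ge k^{1/3}$, and suppose that $\gamma(S,T)\ge f(|S\cup T|)$ for every cut. Then there are two families of intervals as above such that*
$$
\mathbb P(\mathcal E)\ge\prod_I\big(1-e^{-(1-4\eta)\nu(I)}\big)-2ne^{-\Delta}-K_\eta e^{-\eta^2f(1)/8}, \tag{7}
$$
*where the product runs over both families. Within each family the intervals have disjoint interiors. The lengths of the intervals in the two families together sum to at most $n$.*

**Corollary 5.2.** *Under the same assumptions, let $\rho_i$ be the minimum of $f(x)^2/x$ over the integers $x\le n$ in $[2^i,2^{i+1})$, for $0\le i\le\log_2n$. If $(1-4\eta)\rho_i\ge1$ for all $i$, then*
$$
\mathbb P(\mathcal E^c)\le10\sum_ie^{-(1-4\eta)\rho_i/4}+2ne^{-\Delta}+K_\eta e^{-\eta^2f(1)/8}.
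$$

The main step is to consider a tight cut whose slack $\gamma$ is smallest. We show that, with high probability, it has $S=S_s$ or $T=T_t$ for some $s$ or $t$. This leaves only $2n$ events to estimate, and the error in the reduction does not depend on $n$. One ingredient is that two cuts of small slack cannot cross much. A related phenomenon underlies the subexponential bounds on the number of small cuts in tournaments; see Fomin and Pilipczuk (2013).

## 6. Discussion and extensions

By Lemma 2.2(b), all our conditions can be checked on $O(n^2)$ cuts after sorting $\bar d$. The sufficient conditions also apply when dyad $\{i,j\}$ is observed $N_{ij}\ge N$ times. Indeed, Theorem 2.1 holds in that setting, and a cut that is tight for all the data is tight for the first $N$ trials of each dyad.

The thresholds are worst-case statements. A particular array $p$ may violate the conditions and still yield an MLE with high probability. We have not settled the case $A=2$ of Theorem 3.1, and Theorem 3.3 is proved only for $N=1$. The constant $K_\eta$ produced by our proof is large. Finally, the results concern existence rather than accuracy of the MLE, and the proofs use the fact that every dyad is observed.

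## 7. Proofs

We use three standard inequalities for independent random variables.

- *Finner (1992).* If $Y_1,\dots,Y_r\ge0$ are functions of the variables, and each variable enters at most two of them, then $\mathbb E\prod_jY_j\le\prod_j(\mathbb EY_j^2)^{1/2}$.
- *Harris (1960).* The probability of an intersection of increasing events is at least the product of their probabilities.
- *Janson's inequality* [Alon and Spencer (2016), Theorem 8.1.1]. Suppose that each of a list of events states that a given set of independent indicators all equal one. Let $\mu_1$ be the sum of their probabilities. Let $\mu_2$ be the sum of the probabilities of pairwise intersections, over ordered pairs of distinct events whose sets meet. Then the probability that none occurs is at most $e^{-\mu_1+\mu_2/2}$.

Exchanging successes with failures, and reversing the labels, exchanges the roles of $S$ and $T$. We refer to this as *complementation*.

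**Proof of Lemma 2.2.** Parts (a) and (b) follow from
$$
g(S,T,\bar d,n)=\sum_{i\in S}(n-1-\bar d_i)+\sum_{i\in T}\bar d_i-st.
$$
In (c), either one node $u$ or two nodes $u,v$ lie outside $S\cup T$. In the first case use $(S\cup\{u\},T)$ and $(S,T\cup\{u\})$. In the second use $(S\cup\{u\},T\cup\{v\})$ and $(S\cup\{v\},T\cup\{u\})$. The averaging identity follows by substitution. ∎

### 7.1. Reduction to ordered cuts

Fix a nonempty set $S$. Define
$$
c=N\sum_{i\in S}\sum_{i'\in S\setminus\{i\}}q_{ii'},\qquad a_j=N\sum_{i\in S}q_{ij},\qquad b_j=N\sum_{i\notin S\cup\{j\}}p_{ij}\qquad(j\notin S),
$$
and put $u_j=\min(a_j,b_j)$ and $v_j=\max(a_j,b_j)$. By (1),
$$
\gamma(S,T)=c+\sum_{j\notin S\cup T}a_j+\sum_{j\in T}b_j. \tag{8}
$$

Let $\mathcal C$ be the event that all trials inside $S$ succeed. For $j\notin S$, let $\mathcal A_j$ be the event that all trials between $j$ and $S$ succeed, and $\mathcal B_j$ the event that all other trials at $j$ fail. The events $\mathcal A_j$ and $\mathcal B_j$ are independent, and
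$$
\mathbb P(\mathcal C)\le e^{-c/2},\qquad \mathbb P(\mathcal A_j)\le e^{-a_j},\qquad\mathbb P(\mathcal B_j)\le e^{-b_j}.
$$
The cut $(S,T)$ is tight exactly when $\mathcal C$ holds, $\mathcal A_j$ holds for all $j\notin S\cup T$, and $\mathcal B_j$ holds for all $j\in T$. So the event that $(S,T)$ is tight for some $T$ is
$$
\mathcal F(S)=\mathcal C\cap\bigcap_{j\notin S}(\mathcal A_j\cup\mathcal B_j).
$$
On this event, let $\Gamma(S)$ be the least value of $\gamma(S,T)$ over the sets $T$ that make $(S,T)$ tight.

We will twice use the inequality
$$
e^{-(1-\kappa)u}+(1-e^{-u})e^{-(1-\kappa)v}\le1\qquad(u\ge0,\ \ 0<\kappa\le\tfrac16,\ \ v\ge2\kappa). \tag{9}
$$
It holds because $1-e^{-(1-\kappa)u}\ge(1-\kappa)(1-e^{-u})$ by concavity, while $e^{-(1-\kappa)v}\le\{1+2\kappa(1-\kappa)\}^{-1}\le1-\kappa$.

**Lemma 7.1.** *Suppose that $|S|=s$ and $S\ne S_s$. Let $\mathcal W$ be an event of positive probability that prescribes the outcomes of $n_0$ trials. Then, for all $K\geq 0$,*
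$$
\mathbb P\big(\mathcal F(S),\ \Gamma(S)\ge K\mid\mathcal W\big)\le e^{2n_0+1-K/24}.
$$

**Proof.** Let $G=c+\sum_ju_j=\min_T\gamma(S,T)$ and $J=\{j\notin S:v_j\le1/3\}$. We first show that
$$
2\sum_{j\in J}u_j\le G+\tfrac23. \tag{10}
$$
Choose $i\in S\setminus S_s$ and $i'\in S_s\setminus S$. For $j\in J\setminus\{i'\}$ we have $Np_{ij}\ge N-a_j\ge2/3$ and $Nq_{i'j}\ge N-b_j\ge2/3$. In formula (1) for any cut $(S_s,T')$, the first of these terms appears if $j\in T'$, and the second appears if $j\notin T'$. By Lemma 2.2(b), it follows that $G\ge\frac23(|J|-1)$. Since $u_j\le1/3$ on $J$, this proves (10).

Put $\theta=1/24$. On $\mathcal A_j\cup\mathcal B_j$, let $\zeta_j$ equal $a_j$ if only $\mathcal A_j$ holds, $b_j$ if only $\mathcal B_j$ holds, and $u_j$ if both hold. Let $Y_j=e^{\theta\zeta_j}$ on this event, and $Y_j=0$ otherwise. By (8),
$$
\mathbf 1_{\mathcal F(S)}e^{\theta\Gamma(S)}=\mathbf 1_{\mathcal C}\,e^{\theta c}\prod_{j\notin S}Y_j. \tag{11}
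$$

Let $n_j$ be the number of prescribed trials at $j$. First suppose that $n_j=0$, and let $\alpha\le e^{-u_j}$ be the probability of the event, $\mathcal A_j$ or $\mathcal B_j$, that corresponds to $u_j$. Then
$$
\mathbb E(Y_j^2\mid\mathcal W)\le\alpha e^{2\theta u_j}+(1-\alpha)e^{-(1-2\theta)v_j}
\le e^{-(1-2\theta)u_j}+(1-e^{-u_j})e^{-(1-2\theta)v_j},
$$
because the middle expression is nondecreasing in $\alpha$. The right side is always at most $e^{2\theta u_j}$. If $j\notin J$, it is at most $e^{-2\theta u_j}$. To see this, multiply it by $e^{2\theta u_j}$, use $u_j\le v_j$, and apply (9) with $\kappa=4\theta=1/6$.

If instead $n_j\ge1$, conditioning multiplies our bounds on $\mathbb P(\mathcal A_j)$ and $\mathbb P(\mathcal B_j)$ by at most $e^{n_j}$. Hence
$$
\mathbb E(Y_j^2\mid\mathcal W)\le2e^{n_j-(1-2\theta)u_j}\le e^{2n_j-2\theta u_j}.
$$
Similarly, $e^{\theta c}\,\mathbb P(\mathcal C\mid\mathcal W)\le e^{n_S-\theta c}$, where $n_S$ counts the prescribed trials inside $S$.

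Given $\mathcal W$, the trials are still independent. Those inside $S$ enter no $Y_j$, and every other trial enters at most two. Also $n_S+\sum_jn_j\le2n_0$. By Finner's inequality and (10), the conditional expectation of (11) is at most
$$
\exp\Big(2n_0-\theta G+2\theta\sum_{j\in J}u_j\Big)\le e^{2n_0+1}.
$$
Markov's inequality completes the proof. ∎

Call a cut *ordered* if $S=S_{|S|}$ or $T=T_{|T|}$. Call a tight cut *cheapest* if it minimizes $\gamma$ among all tight cuts.

**Lemma 7.2.** *Under the assumptions of Theorem 5.1, the probability that some cheapest tight cut is not ordered is $O(e^{-f(1)/48})$, with an absolute implied constant.*

**Proof.** Fix integers $K\ge\lfloor f(1)\rfloor$ and $s,t\ge1$. Consider a cheapest tight cut $(S,T)$ that is not ordered, with $|S|=s$, $|T|=t$ and $K\le\gamma(S,T)<K+1$. Such a cut can exist only if
$$
s+t\le(K+1)^3\qquad\text{and}\qquad\gamma(S_s,T_t)<K+1.
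$$
Put $r=|S\setminus S_s|\ge1$ and $r'=|T\setminus T_t|\ge1$. By complementation, at the cost of a factor two, we may assume that $r\le r'$.

We first bound $r$. Take distinct nodes $i\in S\setminus S_s$ and $j\in T_t\setminus T$. In (1), the term $Nq_{ij}$ appears for $(S,T)$ and the term $Np_{ij}$ appears for $(S_s,T_t)$. The same holds, with the two cuts exchanged, for distinct $i\in S_s\setminus S$ and $j\in T\setminus T_t$. Therefore
$$
2(K+1)>\gamma(S,T)+\gamma(S_s,T_t)\ge2(rr'-r)\ge2r(r-1),
$$
and so $r\le\sqrt K+2$.

Next we describe $S$ by a list. Since $T_t\setminus T$ is nonempty and $(S,T)$ is tight, each $i\in S\setminus S_s$ either belongs to $T_t$ or has $x_{ij}=N$ for some $j\in T_t$. List the $r$ nodes of $S_s\setminus S$. Then list the $r$ nodes of $S\setminus S_s$, attaching such a partner $j$ to each one outside $T_t$.

The list determines $S$. Let $\mathcal W$ be the event that the first trial succeeds on each of its at most $r$ attached dyads. These dyads are distinct, so $\mathbb P(\mathcal W)$ is the product of their probabilities. Summing over all possible lists gives
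$$
\sum\mathbb P(\mathcal W)\le s^r\Big(t+\sum_{i\notin S_s\cup T_t}\ \sum_{j\in T_t}p_{ij}\Big)^r\le s^r(t+K+1)^r\le\{2(K+1)^6\}^r,
$$
where the double sum was bounded by $\gamma(S_s,T_t)$.

Because the cut is cheapest, $\Gamma(S)=\gamma(S,T)\ge K$. Apply Lemma 7.1 to each list, and sum over $r$, $s$, $t$ and $K$. The probability in question is at most
$$
2\sum_{K\ge\lfloor f(1)\rfloor}(K+1)^6\sum_{1\le r\le\sqrt K+2}\{2e^2(K+1)^6\}^r\,e^{1-K/24}.
$$
The $K$th term is $\exp\{O(\sqrt K\log(K+1))-K/24\}$, which proves the claim. ∎

### 7.2. The finite sample bound

**Lemma 7.3.** *Let $a_j,b_j\ge0$ for $j$ in a finite set $J$, and put $\mu=\sum_{j\in J}a_jb_j$. For $U\subset J$ write $\chi(U)=\sum_{j\in J\setminus U}a_j+\sum_{j\in U}b_j$. Then some $U$ satisfies $\chi(U)^2\le|J|\mu$, and some $U$ satisfies $\chi(U)^2\le4(|U|+1)\mu$.*

**Proof.** For the first claim, note that $\min_U\chi(U)\le\sum_j\sqrt{a_jb_j}\le\sqrt{|J|\mu}$.

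For the second, relabel so that $b_1\le b_2\le\cdots$. Let $i$ be the largest index with $b_i\le\sqrt{\mu/i}$, or $i=0$ if there is none, and take $U=\{1,\dots,i\}$. Then $\sum_{j\le i}b_j\le\sqrt{\mu i}$. For $j>i$ we have $b_j>\sqrt{\mu/(i+1)}$, and hence $\sum_{j>i}a_j\le\sqrt{\mu(i+1)}$. ∎

**Proof of Theorem 5.1.** A tight cut with an empty side forces some $\tilde d_i$ to equal $0$ or $n-1$. This has probability at most $2ne^{-\Delta}$. By Lemma 7.2, it remains to control the events $\mathcal F(S_s)$, $1\le s\le n$, and their counterparts under complementation.

Use the notation of Section 7.1 with $S=S_s$, and put
$$
J_s=\{j\notin S_s:v_j\le\eta\},\qquad \Theta_s=c+\sum_{j\notin S_s\cup J_s}u_j,\qquad k_s=|S_s\cup J_1\cup\dots\cup J_{s-1}|.
$$
A node $j\in J_s$ has $\{i:p_{ij}>1/2\}=S_s$. The sets $J_s$ are therefore disjoint. It follows that the intervals $I_s=[k_s,k_s+|J_s|]$ lie in $[1,n]$ and have disjoint interiors. Call $s$ *active* if $\Theta_s<\eta f(k_s)$.

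*Inactive indices.* For $j\notin S_s\cup J_s$, inequality (9) with $\kappa=\eta/2$ gives
$$
\mathbb P(\mathcal A_j\cup\mathcal B_j)\le e^{-u_j}+(1-e^{-u_j})e^{-v_j}\le e^{-\eta u_j/2}.
$$
By Finner's inequality, $\mathbb P(\mathcal F(S_s))\le e^{-\eta\Theta_s/4}$. Since $f(k_s)\ge f(s)\ge\{f(1)+s^{1/3}\}/2$, the inactive indices contribute at most
$$
e^{-\eta^2f(1)/8}\sum_{s\ge1}e^{-\eta^2s^{1/3}/8}.
$$

*Active indices.* Let $T^*=\{j\notin S_s\cup J_s:b_j\le a_j\}$. Suppose that $j\in J_{s'}\setminus S_s$ with $s'<s$. Enlarging $S$ cannot increase $b_j$, so $b_j\le\eta$. As $j\notin J_s$, we get $a_j>\eta$, and thus $j\in T^*$. This shows that $|S_s\cup T^*|\ge k_s$.

By (8), every $U\subset J_s$ satisfies $\Theta_s+\chi(U)=\gamma(S_s,T^*\cup U)\ge f(k_s+|U|)$. Hence
$$
\chi(U)\ge(1-\eta)f(k_s+|U|).
$$
Taking $U=\varnothing$ gives $\eta|J_s|\ge1-\eta$, so $|J_s|\ge2$. Since $k_s\ge1$, Lemma 7.3 yields
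$$
\sum_{j\in J_s}a_jb_j\ge(1-\eta)^2\nu(I_s). \tag{12}
$$

Let $\mathcal Q_s$ be the event that both $\mathcal A_j$ and $\mathcal B_j$ fail for some $j\in J_s$. It excludes $\mathcal F(S_s)$. It is the union of the events
$$
E_{j,i}=\mathcal A_j^c\cap\{x_{ij}>0\},\qquad j\in J_s,\quad i\notin S_s\cup\{j\}.
$$
The indicators of the events $\mathcal A_j^c$, and of the events $\{x_{ij}>0\}$ for dyads outside $S_s$, are mutually independent. So Janson's inequality applies.

Because $1-e^{-u}\ge(1-\eta/2)u$ on $[0,\eta]$, we have $\mu_1\ge(1-\eta)\sum_{j\in J_s}a_jb_j$. The event $E_{j,i}$ shares an indicator only with the events $E_{j,i'}$ and, if $i\in J_s$, with $E_{i,j}$. Given $E_{j,i}$, the former have total probability at most $b_j\le\eta$, and the latter has probability at most $a_i\le\eta$. So $\mu_2\le2\eta\mu_1$. Together with (12), this gives
$$
\mathbb P(\mathcal Q_s^c)\le e^{-(1-\eta)^4\nu(I_s)}\le e^{-(1-4\eta)\nu(I_s)}.
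$$

*Combining the active indices.* Complementation gives sets $J'_t$, intervals $I'_t$ and events $\mathcal Q'_t$ with the same properties. For each dyad with $Np_{ij}\le\eta$, consider the indicator of $x_{ij}>0$. For each dyad with $Nq_{ij}\le\eta$, consider the indicator of $x_{ij}<N$. No dyad is of both kinds, so these indicators are independent. Every $\mathcal Q_s$ and every $\mathcal Q'_t$ is increasing in them. Harris's inequality now gives (7), the two families being the active $I_s$ and the active $I'_t$.

*Total length.* It suffices to show that active sets $J_s$ and $J'_t$ are disjoint. Consider the graph whose edges are the dyads with $p_{ij}>1/2$. In it, the nodes of $J_s$ are pairwise nonadjacent and have the same neighbors. The nodes of $J'_t$ are pairwise adjacent and have the same nonneighbors.

Suppose that $j$ lies in both sets, and pick other nodes $j'\in J_s$ and $j''\in J'_t$. Then $j''$ is a neighbor of $j$, hence of $j'$. But $j'$ is a nonneighbor of $j$, hence of $j''$. This is a contradiction. ∎

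**Proof of Corollary 5.2.** One minus the product in (7) is at most $\sum_Ie^{-(1-4\eta)\nu(I)}$. Fix one of the two families, and write $\rho_i'=(1-4\eta)\rho_i\ge1$.

An interval $[k,k+m]$ with $m\le k$ and $k\in[2^i,2^{i+1})$ contributes at most $e^{-\rho'_ik/m}\le(m/k)e^{-\rho'_i}$. All such intervals lie in $[2^i,2^{i+2})$, so their ratios $m/k$ sum to at most $3$.

An interval with $m>k$ contributes at most $e^{-\rho'_i/4}$, for some $i$ such that it meets $[2^i,2^{i+1})$. No such interval is contained in that range, so at most two of them meet it.

Each family thus contributes at most $5\sum_ie^{-\rho'_i/4}$. ∎

### 7.3. The construction

**Proof of Proposition 4.1.** Expected degrees increase with the parameter, and $p_{ij}=1/2$ between $H_0$ and $L$. This gives the bound on the degrees.

*Proof of (5).* By Lemma 2.2(b) we may take $S=S_s$. There are four cases.

If $s=0$, then $\gamma(S,T)\ge kw/2\ge(w+k)/6$.

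If $1\le s<w$, then $S$ is a proper subset of $H_0$. Every $j\in L$ has $a_j,b_j\ge1/2$, and every $j\notin H_0\cup L$ has $b_j\ge1/2$. By (8),
$$
\gamma(S,T)\ge\frac w2+\frac{\max(k-2w,0)}2\ge\frac{w+k}6 .
$$

If $s=w+\ell-1$ with $1\le\ell\le h$, then $S=H_0\cup\dots\cup H_{\ell-1}$. By (4), each $j\in M_\ell$ has $a_j\ge\varepsilon_\ell$ and $b_j\ge\delta_\ell$. Put
$$
r=|T\cap M_\ell|,\qquad r'=|T\setminus(L\cup M_1\cup\dots\cup M_\ell)|,
$$
so that $k\le k_\ell+r+r'$. Each node counted by $r'$ has $b_j\ge1/2$. For a node of $M_i$ with $i>\ell$ this is due to $H_\ell$, and for a node of $H_i$ with $i\ge\ell$ it is due to another node of $H_h$. The slope of $\varphi_\ell$ is $\delta_\ell-\varepsilon_\ell\in[0,1/2]$. Therefore
$$
\gamma(S,T)\ge(m_\ell-r)\varepsilon_\ell+r\delta_\ell+\frac{r'}2=\varphi_\ell(k_\ell+r)+\frac{r'}2\ge\varphi_\ell(k).
$$

If $s\ge w+h$, let $s'=|S\cap H_h|\ge1$, $t'=|T\cap H_h|$ and $k'=s'+t'$. The dyads inside $H_h$ contribute to (1) the amount
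$$
\frac N2\{k'(w'-1)-2s't'\}\ge\frac{k'}2\Big(w'-1-\frac{k'}2\Big)\ge\frac{w'-2}2 .
$$
The last step follows by concavity in $k'\in[1,w']$.

*Proof of (6).* On a dyad with $\beta_i+\beta_j\ne0$, call the less likely outcome of a trial a *defect*. It has probability at most $e^{-|\beta_i+\beta_j|}$. Call such a dyad *remote* unless it joins some $M_\ell$ to $H_{\ell-1}\cup H_\ell$. We first bound the expected number of defects on remote dyads.

Since $e^u\le2\sigma(u)$ for $u\le0$, equations (4) imply
$$
N|H_\ell|e^{y_\ell-z_\ell}\le2\delta_\ell,\qquad N|H_{\ell-1}|e^{z_\ell-y_{\ell-1}}\le2\varepsilon_\ell,\qquad N^2|H_{\ell-1}||H_\ell|e^{y_\ell-y_{\ell-1}}\le4\xi. \tag{13}
$$
So $|H_\ell|e^{y_\ell}$ is multiplied by at most $4\xi\le1/4$ when $\ell$ increases by one. The same is true of $|H_\ell|e^{-y_\ell}$ when $\ell$ decreases by one. The remote dyads are of four types, and in each case we sum a geometric series.

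1. The dyads between $M_\ell$ and the classes $H_j$, $j\notin\{\ell-1,\ell\}$, contribute $O(\xi m_\ell\delta_\ell)$. The sum over $\ell$ is $O(\xi\Lambda)$.
2. The dyads between $L$ and $H_1\cup\dots\cup H_h$ contribute $O(Nw|H_1|e^{y_1-y_0})=O(\xi)$.
3. Let $H=H_0\cup\dots\cup H_{h-1}$. By (13), $\sum_{i\in H}e^{-\beta_i}=O(\xi/(Nw'))$. So the dyads inside $H$, and those between $H$ and $H_h$, contribute $O(\xi)$.
4. Let $M=L\cup M_1\cup\dots\cup M_h$. Since $|H_\ell|e^{y_\ell}\ge w'$, (13) gives $e^{-z_\ell}\le2\delta_\ell/(Nw')$. Also $we^{-y_0}\le\sum_{i\in H}e^{-\beta_i}$. Hence $\sum_{i\in M}e^{\beta_i}=O((\xi+\Lambda)/(Nw'))$, and the dyads inside $M$ contribute $O(\xi+(\Lambda/w')^2)$.

The probability of any remote defect is therefore bounded by the error term in (6).

Let $\mathcal D_\ell$ be the event that no node of $M_\ell$ has both a defect toward $H_{\ell-1}$ and a defect toward $H_\ell$. These events are independent, and (4) gives $\mathbb P(\mathcal D_\ell)\ge(1-\varepsilon_\ell\delta_\ell)^{m_\ell}$. Suppose that some $\mathcal D_\ell$ holds and that there is no remote defect. Take $S=H_0\cup\dots\cup H_{\ell-1}$. Let $T$ consist of $L,M_1,\dots,M_{\ell-1}$ and the nodes of $M_\ell$ that have a defect toward $H_{\ell-1}$.

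Every dyad from $S$ to $V\setminus T$ has a positive parameter sum and no defect. Every dyad from $T$ to $V\setminus S$ has a negative parameter sum and no defect. So $(S,T)$ is tight, and (6) follows. ∎

### 7.4. The thresholds

**Proof of Theorem 3.1.** Put $f(x)=A\sqrt{x\log\log n}$.

(a) For large $n$, Lemma 2.2(a) extends (2) to cuts with an empty side, and Lemma 2.2(c) extends it to all remaining cuts. Choose $\eta$ such that $(1-4\eta)A^2>4$. In Corollary 5.2 every $\rho_i$ equals $A^2\log\log n$. The first term of the bound is thus $O((\log n)^{1-(1-4\eta)A^2/4})$, which tends to zero. So do the other two terms.

(b) Choose an integer $R\ge2$ so large that
$$
\kappa=\frac{A^2}4\cdot\frac{R+1}{R-1}<1 .
$$
In Proposition 4.1, take $w=\lceil2n^{9/10}\rceil$ and $m_\ell=(R^2-1)k_\ell$. Let $h$ be the largest index with $R^2k_h\le n/2$, and put $w'=n-R^2k_h$. As $k_{\ell+1}=R^2k_\ell+1$, the number $h$ is of order $\log n$. Let $\varphi_\ell$ be the tangent to $f$ at $Rk_\ell$:
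$$
\varphi_\ell(x)=A\sqrt{\log\log n}\;\frac{x+Rk_\ell}{2\sqrt{Rk_\ell}}\ \ge f(x).
$$
Then $\max_\ell\delta_\ell\to0$. Both $w$ and $w'$ are of larger order than $f(n)$, so (5) gives (2) for large $n$. Furthermore,
$$
m_\ell\varepsilon_\ell\delta_\ell=\frac{\varphi_\ell(k_\ell)\,\varphi_\ell(R^2k_\ell)}{(R^2-1)k_\ell}=\kappa\log\log n .
$$

We have $\xi=O(n^{-9/10}\log\log n)$ and $\Lambda=O(\sqrt{n\log\log n})$, so the error term in (6) tends to zero. Uniformly in $\ell$, we also have $(1-\varepsilon_\ell\delta_\ell)^{m_\ell}=(1+o(1))(\log n)^{-\kappa}$. The product in (6) is therefore at most $\exp\{-(1+o(1))h(\log n)^{-\kappa}\}$, which tends to zero. ∎

**Lemma 7.4.** *The function $\Psi$ is well defined and continuous on $(0,\infty)$. If $z>0$ and $x_1,\dots,x_r>0$ have sum at most one, then $\prod_i(1-e^{-z/x_i})\ge\Psi(z)$.*

**Proof.** As $h\to\infty$, $(1-e^{-hz})^h$ tends to one locally uniformly in $z$. Locally, $\Psi$ is thus a minimum of finitely many continuous functions.

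Let $\phi(u)=-\log(1-e^{-1/u})$, with $\phi(0)=0$. This function is continuous and increasing. It suffices to show that a maximizer of $\sum_i\phi(u_i)$ on the simplex $\{u_i\ge0,\ \sum_iu_i=1/z\}$ has all its positive coordinates equal.

Suppose that a maximizer has two coordinates $0<u<u'$. Then $\phi'(u)=\phi'(u')$ and $\phi''(u)+\phi''(u')\le0$. Write $u=e^{-s}$ and $u'=e^{-s'}$, so that $s'<s$. Direct calculation gives $\phi'(e^{-s})=e^{\psi(s)}$, where
$$
\psi(s)=2s-\log(e^{e^s}-1),\qquad \psi'(s)=2-\frac{e^s}{1-e^{-e^s}} .
$$
The function $v/(1-e^{-v})=v/2+(v/2)\coth(v/2)$ is strictly increasing and convex for $v>0$. So $\psi'$ is strictly decreasing and concave.

Since $\int_{s'}^s\psi'=0$, monotonicity gives $\psi'(s')>0>\psi'(s)$, and concavity gives $\psi'(s')+\psi'(s)\le0$. Consequently
$$
\phi''(u)+\phi''(u')=e^{\psi(s)}\big\{e^s|\psi'(s)|-e^{s'}\psi'(s')\big\}>0,
$$
which is a contradiction. ∎

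**Proof of Theorem 3.2.** If $\lambda(p)\ge\tau\sqrt n$, then by Lemma 2.2 every cut has slack at least $\tau\sqrt n$. For large $n$, Theorem 5.1 applies with $f\equiv\tau\sqrt n$. An interval of length $m$ has $\nu(I)\ge\tau^2n/m$, and the lengths sum to at most $n$. By Lemma 7.4,
$$
\mathbb P_p(\mathcal E)\ge\Psi\big((1-4\eta)\tau^2\big)-o(1),
$$
uniformly in $p$. Letting $n\to\infty$ and then $\eta\to0$ proves the lower bound.

For the upper bound, let $h$ attain the minimum in $\Psi(\tau^2)$. In Proposition 4.1 take
$$
w=\lceil n^{3/4}\rceil,\qquad m_\ell=\lfloor(n-4w)/h\rfloor,\qquad\varphi_\ell\equiv\tau\sqrt n,
$$
and put the remaining nodes in $H_h$. For large $n$ we have $w'\ge w$, and (5) gives $\lambda(p)\ge\tau\sqrt n$. Moreover, $m_\ell\varepsilon_\ell\delta_\ell\to h\tau^2$, $\xi=O(1/n)$ and $\Lambda=h\tau\sqrt n$. The right side of (6) thus tends to $(1-e^{-h\tau^2})^h=\Psi(\tau^2)$. ∎

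**Proof of Theorem 3.3.** Drop the subscript $n$, and write $Q=B^2D+BC+C^2/n$ and $C'=BD+C$.

*Sufficiency.* Assume (3). If a cut of size $k$ has an empty side, or if $k\le2D$, then Lemma 2.2(a) gives $\gamma(S,T)\ge kD/2$. Otherwise, (ii) and Lemma 2.2(c) give $\gamma(S,T)\ge Bk+C\ge Bk/2+C'$. We may therefore use
$$
f(k)=\min\{kD/2,\ Bk/2+C'\}.
$$
Since $\rho_i\ge f(2^i)^2/2^{i+1}$,
$$
\sum_i\frac1{\rho_i}\le\frac{16}{D^2}+\sum_i\frac{2^{i+1}}{(2^{i-1}B+C')^2}\le\frac{16}{D^2}+8\int_0^n\frac{dx}{(Bx+C')^2}.
$$
The integral equals $n/\{C'(Bn+C')\}$, which is at most $1/Q$. Hence $\sum_i1/\rho_i\to0$. In particular, $f(1)\to\infty$, and $f(k)\ge\sqrt k$ for all $k$ once $n$ is large. Now apply Corollary 5.2 with $\eta=1/8$, using $e^{-\rho_i/8}\le8/\rho_i$.

*Necessity of the first condition.* Suppose that, along a subsequence, $D\le d:=\log n+c_0$ for a constant $c_0$. Take $p_{ij}=d/(n-1)$. This is a β-model, and it satisfies (i) for large $n$.

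For fixed $s\geq1$, the quantity
$$
g(S,T,\bar d,n)-(s+t)=s(n-1-t)-(s-t)d-(s+t)
$$
is affine in $t$. At $t=1$ it is at least $n-4$, and at $t=n-s$ it is at least $n(d-1)-(d+\frac12)^2$. So (ii) holds for large $n$. The probability of an isolated node tends to $1-\exp(-e^{-c_0})>0$ [Erdős and Rényi (1959)], and an isolated node rules out the MLE.

*Necessity of the second condition.* We may now assume that $D\to\infty$ and that $Q$ is bounded along a subsequence. On it, $B\to0$ and $C=O(\sqrt n)$. In Proposition 4.1 take
$$
h=1,\qquad w=\lceil2D+6C\rceil,\qquad m_1=\lfloor n/4\rfloor,\qquad\varphi_1(x)=Bx+C+1 .
$$
Then $\delta_1\to0$, and $w'=n-2w-m_1\ge n/4$ for large $n$. Conditions (i) and (ii) follow from the proposition. Also,
$$
m_1\varepsilon_1\delta_1=O\Big((BD+C+1)\Big(B+\frac{C+1}n\Big)\Big)=O(Q+1)=O(1).
$$
Thus $(1-\varepsilon_1\delta_1)^{m_1}$ is bounded away from zero, while the error term in (6) is $O(\delta_1)$. Hence $\mathbb P(\mathcal E)$ is bounded away from one along the subsequence. ∎
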